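# Divergence of the sparse grid combination technique for gradient penalised fitting of a fixed data set

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider least squares fitting with a gradient penalty on piecewise multilinear grids in $[0,1]^d$. The data and the regularisation parameter $\lambda>0$ are fixed, no two data points share a coordinate, and the level $n$ tends to infinity. Then all partial solutions are uniformly bounded and the penalised residual of the combination technique tends to zero. We show that its predictions nevertheless diverge for suitable data in every dimension $d\ge3$. At points sharing no coordinate with the data they are $O(n^{d-3}\log n)$, and an explicit set of two data points attains this order. For nonconstant labels and almost all data positions they are unbounded, with growth exponent exactly $(d-3)/2$ in the limit superior. In two dimensions, for interior data, they converge to the mean of the labels. The optimised combination technique and the sparse grid solution stay bounded for all $d\ge2$.

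AMS subject classification: 65D10, 62G08, 65N30

Key words: sparse grids, combination technique, regression, divergence, discrete Green's function

## 1 Introduction

This paper concerns the behaviour of a grid based regression method when the grids are refined while the data stay the same. Given points $x_i\in[0,1]^d$ with labels $y_i$, one minimises the mean squared misfit plus a multiple of $\|\nabla f\|^2$ over a finite element space. Garcke, Griebel and Thess [6] made this feasible in higher dimensions with the combination technique [9], which adds up solutions from anisotropic grids using fixed coefficients.

Convergence of the combination technique is known for classes of elliptic problems [8, 14]. For regression, error bounds are available for the fit in the whole sparse grid space when the number of data grows with the level [1, 2]. The combination technique itself was seen to be unstable in regression experiments [5, 7, 11], and optimised coefficients [10, 11] are used as a remedy. To our knowledge, it has not been proved that the method becomes unbounded on any fixed data set.

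The closest work is that of Garcke and Hegland [7], who study this limit for isotropic full grids. They show that the solution flattens to a constant with spikes at the data for $d\ge3$, and that it is uniformly bounded for $d\ge4$. They also argue that the constant is the mean $\bar y$ of the labels. A similar degeneration is known for graph Laplacians [12], where Calder et al. [4] identify the constant heuristically as a weighted mean.

We determine how far these results extend to the combination technique, for data points which share no coordinate. The flattening extends to every dimension, and in two dimensions the limit for interior data is $\bar y$. Boundedness fails from $d=3$ on. The worst growth in the level $n$ has the exact order $n^{d-3}\log n$. It occurs for the two points $(0,\dots,0)$ and $(\frac15,\dots,\frac15)$, whatever the regularisation parameter. For nonconstant labels, almost every choice of positions leads to divergence, with growth exponent $(d-3)/2$. The residual tends to zero in all these cases, so this effect differs from the rise of the residual observed in [7].

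The cause lies in the constant. Asymptotically it is a mean of the labels, weighted by the reciprocal diagonal entries of a discrete Green's function. For $d\ge3$ these entries depend, to leading order, on the position of each data point inside its cell. The weights therefore keep changing from level to level, and the combination formula accumulates the changes.

We finally prove that optimised coefficients remove the divergence.

## 2 Penalised regression on partial grids

We first express the partial solutions by kernels and then write the combination formula as a sum of differences.

### 2.1 Partial solutions

Let $d,m\ge2$, $\lambda>0$ and $\Omega=[0,1]^d$. For data $(x_i,y_i)\in\Omega\times\mathbb R$ put
$$R(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|\nabla f\|^2 ,$$
where $\|\cdot\|$ is the $L_2$ norm. **Throughout we assume that $x_{i,t}\ne x_{j,t}$ for all $i\ne j$ and all $t$.**

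Constants, including those in $O(\cdot)$ and $\asymp$, may depend on $d$, $\lambda$, the data and a point of evaluation, but never on levels. The data positions enter only through the distances between their coordinates and the nonzero distances of these coordinates from $\{0,1\}$. The constants are thus uniform on compact sets of admissible interior configurations.

For $l\in\mathbb N_0^d$ let $V_l$ be the space of continuous piecewise multilinear functions with mesh sizes $2^{-l_t}$, and let $f_l$ minimise $R$ on $V_l$. Let $K_l$ be the reproducing kernel of the mean zero functions in $V_l$ for the product $\langle\nabla\cdot,\nabla\cdot\rangle$. Define
$$H_l=(K_l(x_i,x_j))_{i,j}+m\lambda I,\qquad \Phi(H)=\frac{\mathbf 1^TH^{-1}y}{\mathbf 1^TH^{-1}\mathbf 1}.$$
The normal equations give, as in [7, Section 3.3],
$$f_l=\mu_l+\sum_i\beta_{l,i}K_l(\cdot,x_i),\qquad \mu_l=\Phi(H_l),\qquad \beta_l=H_l^{-1}(y-\mu_l\mathbf 1). \tag{1}$$
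Moreover $y_i-f_l(x_i)=m\lambda\beta_{l,i}$ and $R(f_l)=\lambda y^T\beta_l$. As functions of the positive definite matrix $H_l$, both $\mu_l$ and $\beta_l$ are smooth, and they are homogeneous of degrees $0$ and $-1$ respectively.

### 2.2 The combination formula

Extend a function $F$ on $\mathbb N_0^d$ by zero. Write $|l|=\sum_t l_t$ and $\Delta_tF(l)=F(l)-F(l-e_t)$. For any choice of directions $t_1,\dots,t_{d-1}$,
$$\mathcal C_n[F]:=\sum_{r=0}^{d-1}(-1)^r\binom{d-1}{r}\sum_{|l|=n-r}F(l)=\sum_{|l|=n}\Delta_{t_1}\cdots\Delta_{t_{d-1}}F(l), \tag{2}$$
because each $\Delta_t$ acts on the layer sums as a difference in $n$. Note that $\mathcal C_n[1]=1$. The combination technique and its mean value are
$$f_n^c=\mathcal C_n[f],\qquad \mu_n^c=\int_\Omega f_n^c=\mathcal C_n[\mu],\qquad n\ge2 .$$

Rank the directions by their levels, breaking ties by index, and let $l_{(1)}\ge\dots\ge l_{(d)}$ be the ordered levels. For $d=2$ put $l_{(3)}=0$ and $\varrho_l=1$. We use
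$$\delta_l=l_{(1)}-l_{(2)},\quad g_l=1+l_{(2)}-l_{(3)},\quad \varrho_l=2^{l_{(3)}+\dots+l_{(d)}},\quad D_l=\varrho_lg_l,\quad w_l=\frac{2^{-\delta_l}}{g_l}.$$
The last four quantities change by bounded factors between neighbouring indices. For $d\ge3$, each value of $(\delta_l,g_l)$ is taken $O(n^{d-3})$ times on the layer $|l|=n$. Hence, for every $\varepsilon>0$,
$$\sum_{|l|=n}w_l\le Cn^{d-3}\log n,\qquad \sum_{|l|=n}2^{-\varepsilon\delta_l}g_l^{-1-\varepsilon}\le C_\varepsilon n^{d-3}. \tag{3}$$

## 3 Asymptotics for $n\to\infty$

### 3.1 Kernels on anisotropic grids

We represent $K_l$ by one-dimensional heat kernels. Put
$$M(\omega)=\frac{2+\cos\omega}3,\qquad\sigma(\omega)=\frac{2(1-\cos\omega)}{M(\omega)} .$$
On $[0,\pi]$ the function $\sigma$ increases, and $\omega^2\le\sigma(\omega)\le\omega^2+C\omega^4$. For mesh size $h=2^{-j}$, the discrete Neumann eigenfunctions are the interpolants $v_r$ of $\cos(r\pi x)$, $0\le r\le2^j$. Their eigenvalues are $4^j\sigma(r\pi h)$. One has $\|v_r\|^2=M(r\pi h)/2$, doubled for $r=0$ and $r=2^j$. Expansion in the tensor product eigenbasis gives
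$$K_l(x,z)=\int_0^\infty\Big(\prod_tp_{l_t}(\tau;x_t,z_t)-1\Big)d\tau,\qquad p_j(\tau;x,z)=\sum_{r=0}^{2^j}e^{-\tau4^j\sigma(r\pi h)}\frac{v_r(x)v_r(z)}{\|v_r\|^2}. \tag{4}$$

The position of $x\in[0,1]$ in its cell is measured by $\theta_j(x)=u(1-u)$, where $u$ is the fractional part of $2^jx$. Define
$$a(\tau)=\frac1\pi\int_0^\pi\frac{e^{-\tau\sigma}}{M}\,d\omega,\qquad b(\tau)=\frac1\pi\int_0^\pi\sigma e^{-\tau\sigma}d\omega,\qquad q(\tau,\theta)=a(\tau)-\theta b(\tau),$$
and the rescaled functions
$$q_j(\tau;x)=2^jq(4^j\tau,\theta_j(x)),\qquad b_j(\tau)=2^jb(4^j\tau).$$
For $0\le\theta\le\frac14$ one has $1/M-\theta\sigma\ge(1+\cos\omega)/(2M)$. Together with expansion at $\omega=0$ this gives, uniformly in $\theta$,
$$q\asymp(1+\tau)^{-1/2},\qquad q=(4\pi\tau)^{-1/2}+O(\tau^{-3/2}),\qquad 0<b\le C(1+\tau)^{-3/2}. \tag{5}$$
Direct integration gives $q(0,\theta)=\sqrt3-6(\sqrt3-1)\theta$.

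Let $\nu(x)=2$ for $x\in\{0,1\}$ and $\nu(x)=1$ otherwise. We write $\Delta p_j=p_j-p_{j-1}$, and likewise for $q_j$.

**Lemma 1.** *For $\tau>0$ the following hold.*

1. *$|p_j(\tau;x,z)-1|\le Ce^{-\tau}\min(2^j,\tau^{-1/2})$ and $|p_j(\tau;x,z)|\le C/|x-z|$.*
2. *$|\Delta p_j|\le C2^j(1+4^j\tau)^{-3/2}$ for $j\geq1$, and $|p_j(\tau)-p_j(0)|\le C8^j\tau$. The same bounds hold for $q_j$.*
3. *For fixed $x$ one has $p_j(\tau;x,x)=\nu(x)q_j(\tau;x)+O(1)$. If $\tau\le1$, then $p_j(\tau;x,x)\asymp\min(2^j,\tau^{-1/2})$.*

*Proof.* The $r$-th term of $p_j$ is $O(e^{-\pi^2r^2\tau})$, and its derivative in $\tau$ is $O(4^j)$. This gives the first bound in 1 and the second in 2. It also gives the bound for $\Delta p_j$ when $4^j\tau\le1$.

For $4^j\tau>1$, compare $p_j$ and $p_{j-1}$ with $1+2\sum_{r\ge1}e^{-\pi^2r^2\tau}\cos r\pi x\cos r\pi z$. The $r$-th terms differ by $O(r^2h^2e^{-r^2\tau})$, also where the discrete term is absent. These differences sum to $O(h^2\tau^{-3/2})$. The bounds for $q_j$ follow from (5) and the boundedness of $\partial_\tau q$.

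At grid points, $p_j(\tau;x,z)=\Theta(x-z)+\Theta(x+z)$, where
$$\Theta(v)=\frac12\sum_{r\bmod 2^{j+1}}G(r\pi h)\cos r\pi v,\qquad G=e^{-\tau4^j\sigma}/M .$$
Both $G$ and its total variation over a period are bounded by absolute constants. Summation by parts gives $|\Theta(v)|\le C/\operatorname{dist}(v,2\mathbb Z)$. Comparison of Riemann sums with integrals gives
$$\Theta(0)-2\theta\,(\Theta(0)-\Theta(h))=2^jq(4^j\tau,\theta)+O(1).$$
Bilinear interpolation now proves the second bound in 1 when $h<|x-z|/4$. It proves the expansion in 3 when $h<\operatorname{dist}(x,\{0,1\})/4$. For larger $h$, both follow from $|p_j|+q_j\le C/h$. At the two endpoints, $p_j(\tau;x,x)=2\Theta(0)$. The last assertion follows from the expansion and $p_j(\tau;x,x)\ge1$. $\square$

For a pair $P=\{s,t\}$ of directions, write $k=(l_u)_{u\notin P}$ for the remaining levels, and put
$$z_i(k)=\prod_{u=1}^d\nu(x_{i,u})\prod_{u\notin P}q(0,\theta_{k_u}(x_{i,u})),\qquad c_0=\frac{\log4}{4\pi}.$$

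**Lemma 2.** *Let $l_s=l_{(1)}$, $l_t=l_{(2)}$ and $P=\{s,t\}$.*

1. *One has $|K_l(x,z)|\le CD_l$ on $\Omega\times\Omega$, and $K_l(x,z)=O(1)$ for fixed points sharing no coordinate. All eigenvalues of $H_l$ are $\asymp D_l$.*
2. *Uniformly on $\Omega\times\Omega$, $|\Delta_sK_l|\le C\varrho_l2^{-\delta_l}$ if $l_s\ge1$, and $|\Delta_tK_l|\le C\varrho_l$ if $l_t\ge1$.*
3. *$H_l=c_0D_l\big(\operatorname{diag}z(k)+O(g_l^{-1}+2^{-l_{(d)}})\big)$.*

*Proof.* The range $\tau>1$ contributes $O(1)$ to (4). Split $(0,1)$ at $4^{-l_{(2)}}$ and $4^{-l_{(3)}}$. The integral of $\prod_u\min(2^{l_u},\tau^{-1/2})$ is $\asymp\varrho_l$ on the first piece, equals $\varrho_l(g_l-1)\log4$ on the second, and is $O(\varrho_l)$ on the third. With Lemma 1 this gives the kernel bounds in 1 and $(cD_l-C)I\le H_l\le CD_lI$. Since also $H_l\ge m\lambda I$, part 1 follows.

For part 2, use
$$\int_0^\infty|\Delta p_j|\,d\tau\le C2^{-j},\qquad \int_0^\infty|\Delta p_j|(1+\tau^{-1/2})\,d\tau\le C .$$
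Bound each remaining factor by $C2^{l_u}$, except that in $\Delta_tK_l$ the factor of direction $s$ is bounded by $C(1+\tau^{-1/2})$.

For part 3, consider a diagonal entry on the second piece. The two leading factors are
$$\nu\,(4\pi\tau)^{-1/2}\big(1+O(4^{-l_{(2)}}/\tau+\tau^{1/2})\big),$$
and the others are
$$\nu\,2^{k_u}q(0,\theta_{k_u})\big(1+O(4^{l_{(3)}}\tau+2^{-k_u})\big).$$
Integration gives the claim, since all other contributions to $H_l$ are $O(\varrho_l)$. $\square$

By (1), homogeneity and the mean value theorem, we obtain
$$\|f_l\|_\infty+|\mu_l|\le C,\qquad |\beta_l|+R(f_l)\le\frac C{D_l},\qquad |\Delta_s\mu_l|+D_l|\Delta_s\beta_l|\le Cw_l, \tag{6}$$
where $l_s=l_{(1)}\ge1$ in the last estimate. Under our assumption on the data, the first estimate extends Lemma 4 of [7] to all $d\ge2$ and all anisotropic grids.

For $d\ge3$ we also need a version of $\mu_l$ which ignores the boundary:
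$$\tilde\mu_l=\Phi(\operatorname{diag}\tilde K_l(x_i)),\qquad \tilde K_l(x)=\int_0^\infty\prod_tq_{l_t}(\tau;x_t)\,d\tau\asymp D_l .$$
The same arguments show that $\tilde\mu_l$ satisfies the bounds for $\mu_l$ in (6). Since $b\le Cq$, it is a Lipschitz function of the numbers $\theta_{l_t}(x_{i,t})$, uniformly in $l$. The constants in these statements depend only on $d,m,y$.

**Lemma 3.** *Let $d\ge3$, and let the positions range over a compact set of admissible interior configurations. Then*
$$|\mu_l-\tilde\mu_l|\le C(1+|l|)\,2^{-l_{(d)}}.$$
*If $l_s=l_{(1)}$, then moving the coordinates $x_{i,s}$ by multiples of $2^{-l_s}$ within this set changes $\mu_l$ by at most $C(1+l_{(3)})2^{-l_{(3)}}/g_l$.*

*Proof.* Off-diagonal entries, the term $m\lambda I$ and the range $\tau>1$ contribute $O(1)$ to $H_l$. By Lemma 1, replacing a diagonal factor $p_{l_t}$ by $q_{l_t}$ changes it by $O(1)$. So does the stated move, which preserves $\theta_{l_s}$.

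The integral over $(0,1)$ of the other $d-1$ factors is estimated as in Lemma 2. It is $O((1+|l|)2^{-l_{(d)}}\varrho_l)$ in general, and $O((1+l_{(3)})2^{-l_{(3)}}\varrho_l)$ if the omitted direction is $s$. Finally, $\Phi'=O(1/D_l)$ at the matrices concerned. $\square$

Already on full grids the constant need not converge. Take $d\ge3$ and the points $(\frac12,\dots,\frac12)$ and $(\frac15,\dots,\frac15)$ with different labels. We have $\theta_j(\frac12)=0$ for $j\ge1$, while
$$\theta_j(\tfrac15)=\tfrac15-\tfrac{(-1)^j}{25}. \tag{7}$$
As $q$ is strictly decreasing in $\theta$, Lemma 3 shows that $\mu_{(j,\dots,j)}$ has two distinct limit points. The identification of the limit with $\bar y$ in [7, Section 3.4] therefore does not hold in general for $d\ge3$.

### 3.2 The residual and an upper bound

We next show that only the mean value of $f_n^c$ can cause trouble.

**Proposition 1.** *For $d\ge2$ one has $R(f_n^c)\le C/n$. If $x$ shares no coordinate with a data point, then*
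$$f_n^c(x)=\mu_n^c+O(1/n).$$
*If $d=2$ and the data points are interior, then $\mu_n^c=\bar y+O(1/n)$.*

*Proof.* Let $\gamma\in\{\frac12,1\}$. Suppose that $F$ takes values in a normed space and satisfies
$$\|F(l)\|\le CD_l^{-\gamma},\qquad \|\Delta_sF(l)\|\le Cg_l^{-\gamma}(\varrho_l2^{\delta_l})^{-1/2}\quad\text{if }l_s=l_{(1)}\ge1 .$$
We claim that $\|\mathcal C_n[F]\|\le Cn^{-\gamma}$.

Let $\chi_s(l)$ indicate that $s$ ranks first. Then $\Delta_s(\chi_sF)(l)$ vanishes unless $\chi_s(l)=1$. In that case it equals $\Delta_sF(l)$ or, only when $\delta_l\le1$, $F(l)$. Hence it is always $O(g_l^{-\gamma}(\varrho_l2^{\delta_l})^{-1/2})$.

On a given layer, $l$ is determined up to order by $\delta_l$ and its lowest $d-2$ levels. Moreover $|l|\le Cg_l(1+\delta_l+\log\varrho_l)$. The sum of our bound over the layer $n$ is therefore $O(n^{-\gamma})$. Applying (2) to each $\chi_sF$, with all directions equal to $s$, proves the claim.

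First take $F(l)=\big(m^{-1/2}(f_l(x_i)-y_i)_i,\ \lambda^{1/2}\nabla f_l\big)$, so that $\|F(l)\|^2=R(f_l)$. Galerkin orthogonality and (6) give
$$\|\Delta_sF(l)\|^2=R(f_{l-e_s})-R(f_l)\le Cw_l/D_l .$$
The claim with $\gamma=\frac12$, together with $\mathcal C_n[1]=1$, bounds $R(f_n^c)$.

Next take $F(l)=f_l(x)-\mu_l$. By (1), (6) and Lemma 2, $|F(l)|\le C/D_l$ and $|\Delta_sF(l)|\le C\min(w_l,1/D_l)$. The claim applies with $\gamma=1$.

For $d=2$ and interior data, part 3 of Lemma 2 gives $\mu_l-\bar y=O(1/g_l)$. By (6), the claim applies to this function with $\gamma=1$. $\square$

From now on let $d\ge3$. For $P=\{s,t\}$ let $\chi_P(l)$ indicate that $s$ and $t$ take the first two ranks, and put $\Delta_P=\Delta_s\Delta_t$. By (2),
$$\mu_n^c=\sum_{r=0}^{d-3}(-1)^r\binom{d-3}rY_{n-r},\qquad Y_n=\sum_P\sum_{|l|=n}\Delta_P(\chi_P\mu)(l). \tag{8}$$

**Proposition 2.** *For $d\ge3$ one has $|\mu_n^c|\le Cn^{d-3}\log n$.*

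*Proof.* By (3) and (8), it suffices to show
$$|\Delta_P(\chi_P\mu)(l)|\le Cw_l\chi_P(l). \tag{9}$$
For fixed $k$, the support of $\chi_P$ is a quadrant in $(l_s,l_t)$ whose corner has coordinates $\max k$ or $\max k+1$. The left side of (9) vanishes outside this quadrant.

Inside it, assume $l_s\ge l_t$. If $l_s\ge\max k+2$, the difference equals $\Delta_s\mu_l-\chi_P(l-e_t)\Delta_s\mu_{l-e_t}$, and (6) applies. Otherwise $w_l\ge\frac12$, and boundedness of $\mu$ suffices. $\square$

The same proof gives (9) for $\tilde\mu$.

### 3.3 Two data points which attain the bound

To find the leading term of $Y_n$, define for $P=\{s,t\}$
$$\varphi_i(k)=z_i\frac{\partial}{\partial z_i}\Phi(\operatorname{diag}z)\Big|_{z=z(k)},\qquad E_i(j,j')=\int_0^\infty\Delta q_j(\tau;x_{i,s})\,\Delta q_{j'}(\tau;x_{i,t})\,d\tau .$$
By Lemma 1, $|E_i(j,j')|\le C2^{-|j-j'|}$.

**Lemma 4.** *For $d\ge3$,*
$$Y_n=\frac1{c_0}\sum_P\sum_{|l|=n}\frac{\chi_P(l)}{g_l}\sum_{i=1}^m\varphi_i(k)E_i(l_s,l_t)+O(n^{d-3}). \tag{10}$$

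*Proof.* Put $\epsilon_l=2^{-\delta_l/2}(g_l^{-1}+2^{-l_{(d)}/2})$. We show that corresponding terms of (8) and (10) differ by $O(\epsilon_l/g_l)$. This suffices. The first part of this error is summed by (3). The second sums to $O(n^{d-4}\log n)$ for $d\ge4$ and to $O(1)$ for $d=3$.

Let $\chi_P(l)=1$ and $l_s\ge l_t$. If $g_l\le2$, both terms are $O(2^{-\delta_l})$. Otherwise $\chi_P=1$ at all four indices involved, and Taylor's formula with Lemma 2 gives
$$\Delta_P\mu_l=\Phi'(H_l)[\Delta_PH_l]+O(2^{-\delta_l}g_l^{-2}).$$
By part 3 of Lemma 2 and homogeneity, it remains to prove
$$\Delta_PH_l=\varrho_l\big(\operatorname{diag}(z_iE_i)+O(\epsilon_l)\big).$$
The off-diagonal entries are $O(\min(1,\varrho_l2^{-\delta_l}))=O(\varrho_l\epsilon_l)$. A diagonal entry equals
$$\int_0^\infty\Delta p_{l_s}\,\Delta p_{l_t}\prod_{u\notin P}p_{k_u}\,d\tau .$$
The last product differs from $\varrho_l\prod_{u\notin P}\nu\, q(0,\theta_{k_u})$ by at most $C\varrho_l(2^{-l_{(d)}}+(4^{l_{(3)}}\tau)^{1/4})$. Replacing it costs $O(\varrho_l2^{-\delta_l}(2^{-l_{(d)}}+2^{-g_l/2}))$.

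Lemma 1 also gives $|\Delta p_j-\nu\Delta q_j|\le C\min(1,4^{-j}\tau^{-3/2})$, and this bound has integral $O(2^{-4j/3})$. Replacing the first two factors thus costs
$$O\big(\varrho_l(2^{-l_s}+2^{l_t-4l_s/3})\big)=O\big(\varrho_l2^{-\delta_l}2^{-g_l/3}\big).$$
Both costs are $O(\varrho_l\epsilon_l)$. $\square$

In the examples we use $\psi(\zeta)=\zeta/(1+\zeta)^2$ and
$$\alpha_j=\frac{q(0,\theta_j(1/5))}{2q(0,0)} .$$
By (7), $\alpha_j$ has period two, with $\alpha_0=0.297\ldots$ and $\alpha_1=0.195\ldots$.

**Proposition 3.** *Let $d\ge3$, $x_1=(0,\dots,0)$, $x_2=(\frac15,\dots,\frac15)$, $y_1=0$ and $y_2=1$. There is a constant $A_d>0$, depending only on $d$, such that for every $\lambda>0$*
$$\mu_n^c=(-1)^{n+1}A_d\,n^{d-3}\log n+O(n^{d-3}).$$
*The same expansion holds for $f_n^c(x)$ whenever no coordinate of $x$ equals $0$ or $\frac15$.*

*Proof.* Here $\Phi(\operatorname{diag}z)=z_1/(z_1+z_2)$, so
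$$\varphi_1(k)=-\varphi_2(k)=\psi\Big(\tfrac14\prod_u\alpha_{k_u}\Big).$$
For both points, extend $\theta_j$ periodically to $j\in\mathbb Z$. Then $q_{j+2}(\tau)=4q_j(16\tau)$, and therefore
$$S(N)=\sum_{j+j'=N}(E_1-E_2)(j,j')$$
has period four.

Put $\gamma=n-|k|-2\max k$. The terms of (10) with given $P$ and $k$ have $g_l=1+(\gamma-\delta_l)/2$. For $\gamma\ge1$ this implies $|1/g_l-2/\gamma|\le(2+\delta_l)^2/\gamma^2$. The $E_i$ decay exponentially in $\delta_l$, and each value of $\gamma$ is taken $O(n^{d-3})$ times. Hence
$$Y_n=\frac{d(d-1)}{c_0}\sum_{k:\,\gamma\ge1}\frac{\varphi_1(k)S(n-|k|)}{\gamma}+O(n^{d-3}). \tag{11}$$

Partition the indices $k$ into cubes of side four. Only $O(n^{d-3})$ cubes meet the boundary $\gamma=1$, and on the others $1/\gamma$ varies by $O(\gamma^{-2})$. We may thus replace the numerator in (11) by its average over a period. Since $\varphi_1$ has period two in each variable, this average is
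$$S_+W_++(-1)^nS_-W_- ,$$
where $S_\pm$ is the mean of $(\pm1)^NS(N)$ and $W_\pm$ is the mean of $(\pm1)^{|k|}\varphi_1(k)$.

The set $\{k\ge0:|k|+2\max k\le r\}$ has volume proportional to $r^{d-2}$. Comparison with an integral gives
$$\sum_{k:\,\gamma\ge1}\gamma^{-1}=c\,n^{d-3}\log n+O(n^{d-3}),\qquad c>0 .$$
By (8) and Proposition 1, it now suffices to prove $W_->0$, $S_+=0$ and $S_-<0$.

The power series of $\psi$ gives
$$W_-=\sum_{r\ge1}(-1)^{r-1}r\,4^{-r}\Big(\frac{\alpha_0^r-\alpha_1^r}2\Big)^{d-2}.$$
Since $\alpha_0^{r+1}-\alpha_1^{r+1}\le(\alpha_0+\alpha_1)(\alpha_0^r-\alpha_1^r)$, the terms decrease strictly in modulus. Thus $W_->0$.

To compute $S_\pm$, cut $(0,\infty)$ at the powers of $16$ and use the scaling relation. This gives
$$\sum_{N=0}^3(\pm1)^N\sum_{j+j'=N}E_i(j,j')=\int_1^{16}\Big(\sum_{j\in\mathbb Z}(\pm1)^j\Delta q_j(\tau;x_{i,1})\Big)^2d\tau .$$
For the upper sign, the inner sum telescopes to $(4\pi\tau)^{-1/2}$ for both points. Hence $S_+=0$.

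For the lower sign put $L=\log4$ and
$$U_i(v)=e^{v/2}\sum_{j\in\mathbb Z}(-1)^j\Delta q_j(e^v;x_{i,1}).$$
These functions have period $2L$, and $4S_-=\int_0^{2L}(U_1^2-U_2^2)\,dv$. We compare their mean squares.

Taking $\sigma$ as the variable of integration gives
$$a(\tau)=\frac{\sqrt3}\pi\int_0^{12}\frac{e^{-\tau\sigma}}{\sqrt{\sigma(12-\sigma)}}\,d\sigma .$$
The Mellin transform of $a$ is therefore
$$\hat a(z)=\sqrt{3/\pi}\;12^{-z}\,\frac{\Gamma(z)\Gamma(\frac12-z)}{\Gamma(1-z)},\qquad 0<\operatorname{Re}z<\tfrac12 .$$
Its continuation satisfies $|\hat a(\frac12+\mathrm i\omega)|^2=1/(4\omega\sinh\pi\omega)$.

The function $a(\tau)-\frac12a(\tau/4)$ has the transform $(1-4^{z-1/2})\hat a(z)$ on the wider strip $0<\operatorname{Re}z<\frac32$. Unfolding the sum over $j$ shows that $U_1$ contains only the frequencies $\omega_r=r\pi/L$ with $r$ odd. The corresponding Fourier coefficients have modulus $2|\hat a(\frac12+\mathrm i\omega_r)|/L$. As $\pi/L>2$, the mean square of $U_1$ is
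$$\frac1{L^2}\sum_{r\text{ odd}}\frac1{\omega_r\sinh\pi\omega_r}\le\frac1{L^2}\sum_{r=1,3,\dots}\frac1{r\sinh2\pi r}<\frac1{200L^2}.$$

By (7), $U_2$ is the sum of a function which changes sign under a shift by $L$ and the function $\frac2{25}e^{v/2}\sum_jb_j(e^v)$. Its mean is therefore
$$\frac2{25L}\int_0^\infty\frac{b(\tau)}{\sqrt\tau}\,d\tau=\frac2{25L\sqrt\pi}\int_0^\pi\sqrt{\sigma(\omega)}\,d\omega\ge\frac{\pi^{3/2}}{25L}>\frac1{5L}.$$
So the mean square of $U_2$ exceeds $1/(25L^2)$, and $S_-<0$. $\square$

### 3.4 Case where the data positions are random

The example uses a corner and a point with periodic binary digits. Neither is needed for divergence.

Write $X=(x_1,\dots,x_m)$. Let $Q$ be a dyadic cube of side $2^{-J}$ in $(0,1)^{md}$ whose closure consists of admissible interior configurations. Countably many such cubes cover almost all configurations. For $X$ uniform on $Q$, let $\xi_{t,j}\in\{0,1\}^m$ collect the $j$-th binary digits of the $t$-th coordinates. For $j>J$ these vectors are independent and uniform. The number $\theta_r(x_{i,t})$ depends only on the digits $j>r$, and digit $j$ changes it by at most $2^{r-j}$.

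Let $\mathcal A_{t,j}$ average over $\xi_{t,J+1},\dots,\xi_{t,j}$, and put $\Pi_{t,j}=\mathcal A_{t,j-1}-\mathcal A_{t,j}$. For fixed $t$ these are mutually orthogonal projections, which produce reverse martingale differences. In this subsection, $\|\cdot\|_p$ is the norm in $L_p$ of the probability space.

**Lemma 5.** *Let $U$ be a set of directions. Let $h_k$, $k\in\mathbb N_0^U$, be finitely many functions of the digits in these directions, with $|h_k|\le C\omega_k$ and $\omega_k\le1$. Assume for every $t\in U$ that $h_k$ has mean zero over direction $t$, and that changing $\xi_{t,j}$ changes $h_k$ by at most $C2^{-|j-k_t|}$. Then for $2\le p<\infty$ and $0<\varepsilon<1$,*
$$\Big\|\sum_kh_k\Big\|_p\le C_{p,\varepsilon}\Big(\sum_k\omega_k^{2-2\varepsilon}\Big)^{1/2}.$$
*This remains true if some $\xi_{t,j}$ are replaced by pairs of independent copies.*

*Proof.* The case of empty $U$ is trivial. Otherwise put $\Pi_j=\prod_{t\in U}\Pi_{t,j_t}$. The vanishing means give $h_k=\sum_j\Pi_jh_k$, and
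$$\|\Pi_jh_k\|_\infty\le C\min(\omega_k,2^{-|j-k|_\infty})\le C\omega_k^{1-\varepsilon}2^{-\varepsilon|j-k|_\infty}.$$
By the inequalities of Burkholder [3] and Minkowski, martingale differences $d_r$ satisfy $\|\sum d_r\|_p^2\le C_p\sum\|d_r\|_p^2$. Applying this in each direction gives
$$\Big\|\sum_kh_k\Big\|_p^2\le C\sum_j\Big\|\sum_k\Pi_jh_k\Big\|_p^2 .$$
Young's convolution inequality finishes the proof. $\square$

**Proposition 4.** *Fix $d\ge3$, $m\ge2$, $\lambda>0$ and labels which are not all equal. For almost all positions,*
$$\limsup_{n\to\infty}|\mu_n^c|=\infty,\qquad \limsup_{n\to\infty}\frac{|\mu_n^c|}{n^{(d-3)/2}}>0,\qquad \mu_n^c=O\big(n^{(d-3)/2+\varepsilon}\big)\ \text{ for every }\varepsilon>0 .$$
*The same holds for $f_n^c(x)$ at every $x$ sharing no coordinate with a data point.*

*Proof.* The last sentence follows from Proposition 1. Number the points so that $y_1$ differs from the mean $y'$ of the other labels.

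*Upper bound.* For $d=3$ use Proposition 2. Let $d\ge4$, and let $\chi_{P,r}$ indicate that $P=\{s,t\}$ is the leading pair and $r$ ranks third. By (2), $\mu_n^c$ is the sum over $P$, $r$ and $|l|=n$ of
$$h_l=\Big(\prod_{u\ne r}\Delta_u\Big)(\chi_{P,r}\mu)(l).$$
Fix $P$ and $r$. By (9), $|h_l|\le Cw_l$. Only indices with $l_s,l_t\ge l_r\ge l_u-1$ for all $u\notin P$ contribute.

Let $n$ be large and $B=\lceil8d\log_2n\rceil$. Call $u\notin P\cup\{r\}$ free if $B\le l_u\le l_r-B$. Group the indices according to the following information:

- the set $U$ of free directions;
- the values $l_s-l_r$ and $l_t-l_r$;
- for each remaining direction $u$, whether $l_u<B$, together with the value of $l_u$ if so and of $l_r-l_u$ if not.

Within a group, $l$ is determined by $(l_u)_{u\in U}$. The group thus has $O(n^{d-3})$ members. Their weights are comparable to
$$w=\frac{2^{-|l_s-l_t|}}{1+\min(l_s,l_t)-l_r}.$$
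For $0<\varepsilon\le\frac12$, the sum of $w^{1-\varepsilon}$ over all groups is $O(B^dn^\varepsilon)$.

Suppose that $U$ is not empty, and let $l'$ be an index occurring in $h_l$. By Lemma 1, a free diagonal factor in (4) differs from $2^{l'_u}q(0,\theta_{l'_u})$ by at most $C2^{l_u}(2^{-B}+(4^{l_u}\tau)^{1/4})$. The three leading factors have product $O(\tau^{-3/2})$ on $(0,1)$. Splitting the integral at $4^{-l_r}$ therefore shows that replacing all free factors changes it by $O(2^{-B/2}D_l)$. Since $D_l\ge2^B$, homogeneity gives
$$\mu_{l'}=\Phi\Big(\operatorname{diag}\Big(Z_i\prod_{u\in U}q(0,\theta_{l'_u}(x_{i,u}))\Big)\Big)+O(2^{-B/2}).$$
Here $Z_i$ is the integral over $(0,1)$ of the remaining factors. The $Z_i$ are comparable to each other, and they depend on neither the levels nor the positions in the directions $U$.

Insert these main terms into $h_l$. The indicator $\chi_{P,r}$ does not change under $\Delta_u$ for $u\in U$. Moreover $(\theta_j(x_{i,u}))_i$ has the same distribution for all $j\ge J$. The modified $h_l$ therefore has mean zero in every free direction. It is $O(w+2^{-B/2})$ and is Lipschitz in the $\theta$'s.

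Apply Lemma 5 to each group, conditionally on the other directions. All errors involving $2^{-B/2}\le n^{-4d}$ add up to $O(1)$, and we get
$$\|\mu_n^c\|_p\le CB^dn^{(d-3)/2+\varepsilon}\qquad\text{for every finite }p\geq2 .$$
Markov's inequality and the Borel–Cantelli lemma prove the upper bound.

*Lower bound for $d\ge4$.* We use decoupling by resampling. Let $N$ be large and even, and put $n=dN-N/2$. Form $X'$ from $X$ by independently resampling all digits in the positions $J+1,\dots,N$. For $\eta\in\{0,1\}^d$, let $X^\eta$ take its $t$-th coordinates from $X$ if $\eta_t=0$ and from $X'$ otherwise. Each $X^\eta$ is uniform on $Q$. Put
$$TF=\sum_\eta(-1)^{|\eta|}F(X^\eta). \tag{12}$$

If $l_{(1)}\ge N$, then $T\tilde\mu_l=0$. By the second part of Lemma 3, these indices contribute $O(\log n)$ to $T\mu_n^c$. All other indices in (2) have $l_{(d)}\ge N/2$. The first part of Lemma 3 thus gives
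$$T\mu_n^c=Z+O(\log n),\qquad Z=\mathcal C_n[T\tilde\mu].$$
Write $Z$ in the form (8). Its terms have mean zero in every direction and are $O(w_l)$ by (9). Lemma 5 with $\varepsilon=\frac14$, together with (3), gives
$$\|Z\|_4\le Cn^{(d-3)/2}. \tag{13}$$

For a lower bound on $\|Z\|_2$, take $l$ in the lowest layer $|l|=n-d+1$ with $l_{(1)}<N$, and put $\Pi^l=\prod_t\Pi_{t,l_t+1}$. This projection annihilates $T\tilde\mu_{l'}$ unless $l'\le l$. Hence $\Pi^lZ=\pm\Pi^lT\tilde\mu_l$.

The $2^d$ functions $\Pi^l\tilde\mu_l(X^\eta)$ are orthogonal. Indeed, if two choices of $\eta$ differ in direction $t$, then one function has mean zero in a digit vector on which the other does not depend.

Let $\mathcal F_t$ flip digit $l_t+1$ of $x_{1,t}$. The operator $\prod_t(I-\mathcal F_t)$ has norm at most $2^d$ and takes the same value on $\tilde\mu_l$ and $\Pi^l\tilde\mu_l$. Bessel's inequality now gives
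$$\|Z\|_2^2\ge2^{-d}\sum_{\substack{|l|=n-d+1\\ l_{(1)}<N}}\Big\|\prod_t(I-\mathcal F_t)\tilde\mu_l\Big\|_2^2. \tag{14}$$

Keep only the indices with $l_1=l_2=l_3\ge l_u+B_0$ for all $u\ge4$. For fixed $B_0$ and large $N$, there are at least $cn^{d-3}$ of them. As $B_0\to\infty$, the function $2^{2l_1-|l|}\tilde K_l$ converges uniformly in $\theta$ to
$$\Psi(\theta)=\prod_{u\ge4}q(0,\theta_u)\int_0^\infty q(\tau,\theta_1)q(\tau,\theta_2)q(\tau,\theta_3)\,d\tau .$$
The fractional parts of the numbers $2^{l_t}x_{i,t}$ are independent and uniform, and $\mathcal F_t$ shifts one of them by $\frac12$. We show that the limit of the difference in (14) is not identically zero as a function of these fractional parts.

Set the fractional parts for $i\ge2$ equal to zero, and call those for the first point $u_t$. The limit of $\tilde\mu_l$ is then $y'+(y_1-y')G$, where
$$G=\frac1{1+c_1\Psi(\theta)},\qquad\theta_t=u_t(1-u_t),\qquad c_1=\frac{m-1}{\Psi(0)} .$$
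Suppose that the mixed difference of $G$, with step $\frac12$ in every $u_t$, vanishes on $[0,\frac12]^d$. Since $G$ is rational, this difference then vanishes identically. A rational function which is periodic in a variable does not depend on that variable. We may therefore replace the differences by derivatives one at a time, and obtain $\partial_{\theta_1}\cdots\partial_{\theta_d}G\equiv0$.

Now take $\theta_t=0$ for $t<d$, and choose $\theta_d\in\mathbb R$ with $1+c_1\Psi=0$. All first partial derivatives of $\Psi$ are nonzero at this point. The mixed derivative of $G$ thus has a pole of order $d+1$ in $\theta_d$, a contradiction.

By continuity, the limiting difference has positive $L_2$ norm. For a sufficiently large fixed $B_0$, (14) therefore gives $\|Z\|_2^2\ge cn^{d-3}$. By (13) and the Paley–Zygmund inequality,
$$\mathbb P\big(|Z|\ge c_2n^{(d-3)/2}\big)\ge p_0>0$$
for large $N$. Only $\tilde\mu$ enters $Z$, so $c_2>0$ and $p_0$ do not depend on $Q$.

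Suppose that, for some $n_0$, the inequality $|\mu_n^c|\le2^{-d-1}c_2n^{(d-3)/2}$ holds for all $n\ge n_0$ on a set $\mathcal E$ of positive measure. By the density theorem, we can choose $Q$ so that $Q\setminus\mathcal E$ has relative measure less than $2^{-d}p_0$. With probability greater than $1-p_0$, all $X^\eta$ then lie in $\mathcal E$. On this event
$$|Z|\le\tfrac12c_2n^{(d-3)/2}+O(\log n),$$
which is a contradiction for large $N$. This proves both lower statements for $d\ge4$.

*Lower bound for $d=3$.* Now $\mu_n^c$ equals the sum in (10) up to $O(1)$, uniformly on $Q$. Fix an integer $B\ge3$, let $N>J+B$, and put $n=3N-B$.

This time define $X^\eta$ by overwriting the digits in positions $N-B,\dots,N$. For $i\ge2$ write zeros. For $x_{1,t}$ write the corresponding digits of $2^{\eta_t}/5$. Define $T$ by (12).

The operator $T$ annihilates the terms of (10) with $l_{(1)}>N$. In the remaining terms, $N-B\le l_t\le N$ for all $t$. There we replace each $\theta_j$ by $0$ for $i\ge2$, and by $\theta_{j+\eta_t}(\frac15)$ for $i=1$. By (5), the total error is $O(\sum_lw_l2^{l_{(1)}-N})=O(1)$.

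After this replacement, $T$ annihilates the summands with $i\ge2$. By (7), it maps $\varphi_1E_1$ to
$$(-1)^n(y'-y_1)\big[\psi(2(m-1)\alpha_0)-\psi(2(m-1)\alpha_1)\big]\,\frac4{625}\int_0^\infty(b_{l_s}+b_{l_s-1})(b_{l_t}+b_{l_t-1})\,d\tau .$$
The bracket could vanish only if $4(m-1)^2\alpha_0\alpha_1=1$. This is impossible, because $\frac19<4\alpha_0\alpha_1<\frac14$. All these terms therefore have the same sign.

For the indices $(N-j,N-j,N-B+2j)$ with $0\le j<B/3$, the integral is a fixed positive number and $g_l=1+B-3j$. Consequently
$$|T\mu_n^c|\ge c\log B-C\quad\text{on }Q, \tag{15}$$
with constants independent of $B$ and $N$.

Suppose that $\sup_n|\mu_n^c|\le C_1$ on a set $\mathcal E\subset Q$ of positive measure. Choose $B$ so that the right side of (15) exceeds $8C_1$. As $N\to\infty$, the maps $X\mapsto X^\eta$ tend uniformly to the identity. Their image measures have densities bounded independently of $N$. Approximating $1_{\mathcal E}$ by continuous functions shows that $1_{\mathcal E}(X^\eta)\to1_{\mathcal E}(X)$ in $L_1$. For large $N$ there is thus an $X$ with all eight $X^\eta$ in $\mathcal E$. This contradicts (15). $\square$

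## 4 Optimised coefficients

The sparse grid solution minimises $R$ over $V_n^s=\sum_{|l|\le n}V_l$. The optimised combination technique [7, 10, 11] minimises $R$ over the span of the partial solutions occurring in $f_n^c$. To bound both, we use a sparse grid counterpart of the discrete Sobolev inequality in [7]. Put $\Lambda_n=n$ for $d=2$ and $\Lambda_n=2^{n(1-2/d)}$ for $d\ge3$.

**Lemma 6.** *Every $v\in V_n^s$ with mean zero satisfies $\|v\|_\infty^2\le C\Lambda_n\|\nabla v\|^2$.*

*Proof.* Let $P_j$ be the one-dimensional $L_2$ projections onto the spaces of level $j$, with $P_{-1}=0$. The multilevel norm equivalence [13] gives
$$\sum_{j\ge1}4^j\|(P_j-P_{j-1})u\|^2\le C\|u'\|^2,\qquad u\in H^1(0,1).$$
Put $v_l=\bigotimes_t(P_{l_t}-P_{l_t-1})v$. Apply this bound in each direction, and use the Poincaré inequality for $l=0$. We obtain $\sum_l4^{l_{(1)}}\|v_l\|^2\le C\|\nabla v\|^2$.

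The inverse inequality gives $\|v_l\|_\infty\le C2^{|l|/2}\|v_l\|$. By Cauchy–Schwarz,
$$\|v\|_\infty^2\le C\|\nabla v\|^2\sum_{|l|\le n}2^{|l|-2l_{(1)}}\le C\|\nabla v\|^2\sum_{N=0}^n2^{N(1-2/d)}.$$
The last step uses that only $O((1+r)^{d-1})$ indices with $|l|=N$ have $l_{(1)}\le N/d+r$. $\square$

**Proposition 5.** *For every $d\ge2$, the sparse grid solution and the optimised combination solution are bounded in the maximum norm, uniformly in $n$. Their penalised residuals are $O(1/\Lambda_n)$.*

*Proof.* Choose $l$ with $|l|=n$ whose entries differ by at most one. Then $D_l\asymp\Lambda_n$. Either solution $v$ satisfies $R(v)\le R(f_l)\le C/\Lambda_n$ by (6). Lemma 6 bounds $\|v-\int v\|_\infty$. The inequality $|v(x_1)-y_1|^2\le mR(v)$ then bounds the mean. $\square$

## 5 Conclusions

For a fixed data set without shared coordinates, the combination technique flattens between the data points, as the full grid solutions do. From three dimensions on, however, the resulting constant is unbounded in the level for nonconstant labels and almost all positions. Its worst growth has the order $n^{d-3}\log n$, and its typical growth exponent is $(d-3)/2$. The penalised residual does not reveal this, because constants are not penalised and narrow spikes restore the fit at the data.

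The optimised technique is protected by the size of its residual. For $d\ge3$ this residual decays exponentially, at a rate which offsets the growth of the constant in the discrete Sobolev inequality. This gives boundedness, but we do not claim convergence to a limit.

Our results are asymptotic. They concern grids with far more cells than data points, and they do not predict the level at which the growth becomes visible in computations. The exact logarithmic factors for almost all data, and the worst growth when data points share coordinates, remain open.

## References

[1] B. Bohn. On the convergence rate of sparse grid least squares regression. In *Sparse Grids and Applications – Miami 2016*, pages 19–41. Springer, 2018.

[2] B. Bohn and M. Griebel. Error estimates for multivariate regression on discretized function spaces. *SIAM J. Numer. Anal.*, 55:1843–1866, 2017.

[3] D. L. Burkholder. Martingale transforms. *Ann. Math. Statist.*, 37:1494–1504, 1966.

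[4] J. Calder, B. Cook, M. Thorpe, and D. Slepčev. Poisson learning: graph based semi-supervised learning at very low label rates. In *Proceedings of ICML*, 2020. arXiv:2006.11184.

[5] J. Garcke. Regression with the optimised combination technique. In *Proceedings of ICML*, pages 321–328, 2006.

[6] J. Garcke, M. Griebel, and M. Thess. Data mining with sparse grids. *Computing*, 67:225–253, 2001.

[7] J. Garcke and M. Hegland. Fitting multidimensional data using gradient penalties and the sparse grid combination technique. *Computing*, 84:1–25, 2009. Numbering refers to the preprint of October 28, 2008.

[8] M. Griebel and H. Harbrecht. On the convergence of the combination technique. In *Sparse Grids and Applications – Munich 2012*. Springer, 2014.

[9] M. Griebel, M. Schneider, and C. Zenger. A combination technique for the solution of sparse grid problems. In *Iterative Methods in Linear Algebra*, pages 263–281. Elsevier, 1992.

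[10] M. Hegland. Additive sparse grid fitting. In *Proceedings of the Fifth International Conference on Curves and Surfaces*, pages 209–218. Nashboro Press, 2003.

[11] M. Hegland, J. Garcke, and V. Challis. The combination technique and some generalisations. *Linear Algebra Appl.*, 420:249–275, 2007.

[12] B. Nadler, N. Srebro, and X. Zhou. Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data. In *Advances in Neural Information Processing Systems 22*, 2009.

[13] P. Oswald. *Multilevel Finite Element Approximation*. Teubner, Stuttgart, 1994.

[14] C. Pflaum and A. Zhou. Error analysis of the combination technique. *Numer. Math.*, 84:327–350, 1999.
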